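\documentclass{article}

\usepackage{amsfonts,amsthm,amssymb}
\usepackage{mathtools}
\usepackage{hyperref}

\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A short proof that sampled magnitude determines entire functions of exponential type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A theorem of Wellershoff states that an entire function $g$ of exponential type $\kappa$ is determined up to a global phase, among entire functions of second order, by its modulus on a sufficiently dense uniformly discrete set containing enough points of two nearby parallel rays. We give a short proof. The growth estimate, which originally rested on Earl's analysis of canonical products and interpolation series over perturbed lattices, is obtained from Jensen's inequality on a single disc. The rest of the proof needs neither a comparison of zero sets nor Hadamard factorisation. We also settle a borderline case of the statement. If type $\kappa$ means $\abs{g(z)} \lesssim \rme^{\kappa\abs z}$, the theorem holds exactly as stated. If the type is understood as an upper limit, it holds for $\kappa = 0$ and away from the endpoint of the density condition on the rays, but we show that it fails at that endpoint for every $\kappa > 0$.
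\end{abstract}

\paragraph{Keywords} Phase retrieval, Gabor transform, exponential type, Beurling density, Jensen's inequality, Fuchs' theorem

\section{Introduction}

Suppose that the moduli of two entire functions $f$ and $g$ agree on a discrete set $\Lambda \subset \bbC$. We ask whether the functions must then agree \emph{up to a global phase}, that is, whether $f = cg$ for a constant $c$ of modulus one. In that case we write $f \sim g$.

The question is motivated by the recovery of a signal $\psi \in L^2(\bbR)$ from samples of the magnitude of its Gabor transform
\[
    \calG \psi(x,\omega) := 2^{1/4} \int_\bbR \psi(t) \rme^{-\pi(t-x)^2 - 2\pi\rmi t\omega} \dd t .
\]
The Bargmann transform $\calB$ is an injective linear map from $L^2(\bbR)$ to the entire functions which satisfies
\begin{equation}\label{eq:Bargmann}
    \abs{\calG \psi(x,-\omega)} = \abs{\calB \psi(z)} \rme^{-\pi\abs z^2/2} \leq \lVert \psi \rVert_{L^2}, \qquad z = x + \rmi\omega;
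\end{equation}
see \cite[Section~3.4]{Groechenig}. Sampled Gabor phase retrieval is therefore a special case of our question, in which $f$ and $g$ have order at most two.

\subsection{Overview of the literature}

No lattice determines all signals from their Gabor magnitudes \cite{AW}, although certain irregular sets do \cite{CLS,DGLT,GLR}. Individual signals can still be determined by lattice samples. This was shown for the Gaussian in \cite{ABSW}, using the theorem of Iyer and Pfluger on entire functions bounded on a lattice. Wellershoff \cite[Theorem~5]{W} extended the result to Bargmann transforms of exponential type and to more general sampling sets. That theorem is the subject of this paper. We know of no proof of it other than the one in \cite{W}.

The proof in \cite{W} has three steps. First, $f$ is shown to inherit the exponential type of $g$. Secondly, a theorem of Fuchs extends the identity $\abs f = \abs g$ to two parallel lines. Thirdly, the zeros of $f$ and $g$ are shown to coincide, and their Hadamard factorisations are compared. Nearly all of the difficulty lies in the first step \cite[Theorem~4]{W}. There, one extracts a perturbed lattice from $\Lambda$, attaches a canonical product of genus two and an infinite interpolation series to each of its points, and estimates these along suitable contours. The required uniform bounds on the products, their derivatives and the series are taken from a 1966 paper of Earl.

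\subsection{Main results}

We keep this three-step plan, but replace the first and third steps by short direct arguments. The theorem involves \emph{Fuchs' condition} on a sequence $(t_n)_{n \in \bbN}$ of positive numbers:
\begin{equation}\label{eq:Fuchs}
    \limsup_{r \to \infty} \Bigl( \sum_{t_n < r} \frac{1}{t_n} - \frac{2\kappa}{\pi} \log r \Bigr) = \infty .
\end{equation}
The remaining notation is explained in Section~\ref{sec:notation}.

\begin{theorem}[Main theorem; cf.~Theorem~\ref{thm:main}]\label{thm:intro}
    Let $f$ and $g$ be entire, with $\underline\tau(f) < \infty$ and $\abs{g(z)} \lesssim \rme^{\kappa\abs z}$, and let $\Lambda$ be uniformly discrete with $D^-(\Lambda) > 2\underline\tau(f)/\pi$. Suppose that $\Lambda$ contains a sequence satisfying \eqref{eq:Fuchs} on each of two parallel rays, whose lines are at a distance $d > 0$ with $2\kappa d < \pi$. If $\abs f = \abs g$ on $\Lambda$, then $f \sim g$.
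\end{theorem}

For the first step, we consider a point at which $\abs{f(z)}\rme^{-a\abs{z-w}^2}$ is largest. Jensen's inequality on one disc around that point shows that the maximum is comparable to the value at some point of $\Lambda$, and this bounds $\abs{f(w)}$. For the third step, we note that $f/g$ is periodic. Hence some difference $f - cg$ vanishes on an arithmetic progression, and Carlson's theorem finishes the proof. The complete argument is in Sections~\ref{sec:growth} and~\ref{sec:proof}. It uses no result from \cite{W}, from Earl's work or from sampling theory.

\begin{remark}[The two meanings of exponential type]\label{rem:type}
    In \cite{W}, the type is defined as an upper limit, and the first step gives $\abs{f(z)} \lesssim \rme^{(\kappa+\epsilon)\abs z}$ for every $\epsilon > 0$. Fuchs' theorem, however, requires this bound with $\epsilon = 0$, which is also the form of the hypothesis in the Gabor version of the result \cite[Remark~2]{W}. Theorem~\ref{thm:intro} is \cite[Theorem~5]{W} with the second meaning of ``type $\kappa$''; our first step loses no $\epsilon$. With the first meaning, the situation is as follows.
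    \begin{enumerate}
        \item The statement is true if \eqref{eq:Fuchs} holds with some $\kappa' > \kappa$ in place of $\kappa$. This includes the result of \cite{W} on shifted lattices (Corollary~\ref{cor:lattice}).
        \item The statement is true if $\kappa = 0$, and the rays are then unnecessary (Proposition~\ref{prop:zero}).
        \item For every $\kappa > 0$, the statement under \eqref{eq:Fuchs} alone is \emph{false} (Proposition~\ref{prop:counter}).
    \end{enumerate}
    Thus the way in which Theorem~\ref{thm:intro} specifies the growth of $g$ is a necessary correction and not a concession to our method.
\end{remark}

Several of our ingredients have precedents. For functions of order two and type less than $a$, our growth inequality (Theorem~\ref{thm:growth}) is a form of the supremum norm sampling theorem of Seip and Wallst\'en \cite{SW}; see also Lyubarskii \cite{Lyubarskii}. Such theorems are often proved by combining Jensen's formula with Beurling's weak limits; see \cite{Beurling} and \cite[Section~5]{MMO}. We use a Lagrange polynomial in place of the weak limits, and we need a bound on $f$ only along a sequence of circles. On the real line, Blank and Ulanovskii \cite{BU} pass from sampling to growth estimates by maximising a damped function. The reflection identity in Section~\ref{sec:proof} is standard \cite{McDonald}, and the periodicity produced by two reflections is used, at the level of zeros, in \cite{Liehr,W2,W}.

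\subsection{Auxiliary results on holomorphic functions}

The proof of the main theorem uses two classical facts. The first is \emph{Jensen's inequality}, an immediate consequence of Jensen's formula \cite[Section~3.61]{Titchmarsh}: if an entire function $G$ vanishes on a finite set $Z \subset B_R(\zeta)$, then
\begin{equation}\label{eq:Jensen}
    \abs{G(\zeta)} \leq \max_{\overline B_R(\zeta)} \abs G \cdot \prod_{\lambda \in Z} \frac{\abs{\lambda - \zeta}}{R}.
\end{equation}
The second, which is also used in \cite{W}, is the easy half of a theorem of Fuchs.

\begin{theorem}[{Fuchs \cite{Fuchs}; cf.~\cite[Section~9.5]{Boas}}]\label{thm:Fuchs}
    Let $\kappa \geq 0$ and let $F$ be entire with $\abs{F(z)} \lesssim \rme^{2\kappa\abs z}$. If $F$ vanishes on a uniformly discrete sequence of positive numbers satisfying \eqref{eq:Fuchs}, then $F = 0$.
\end{theorem}

The case $t_n = n$, $2\kappa < \pi$ is \emph{Carlson's theorem}.

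\begin{remark}\label{rem:Carleman}
    Theorem~\ref{thm:Fuchs} can be read off from Carleman's formula \cite[Section~3.7]{Titchmarsh}. If $F \neq 0$ has the zeros $r_k\rme^{\rmi\theta_k}$ in the right half-plane, the formula states that
    \begin{multline*}
        \sum_{1 < r_k < r} \Bigl( \frac{1}{r_k} - \frac{r_k}{r^2} \Bigr) \cos\theta_k = \frac{1}{\pi r} \int_{-\pi/2}^{\pi/2} \log\abs{F(r\rme^{\rmi\theta})} \cos\theta \dd\theta \\
        + \frac{1}{2\pi} \int_1^r \Bigl( \frac{1}{y^2} - \frac{1}{r^2} \Bigr) \log\abs{F(\rmi y)F(-\rmi y)} \dd y + O(1).
    \end{multline*}
    The left-hand side is at least $\sum_{t_n < r} 1/t_n - O(1)$, and the right-hand side is at most $(2\kappa/\pi)\log r + O(1)$. This contradicts \eqref{eq:Fuchs}.
\end{remark}

\subsection{Notation and terminology}\label{sec:notation}

We write $B_r(\zeta)$ and $\overline B_r(\zeta)$ for the open and closed discs with centre $\zeta$ and radius $r$. The symbol $\lesssim$ denotes an inequality up to a constant factor that does not depend on the variable. A set $\Lambda \subset \bbC$ is \emph{uniformly discrete} if the distances between its points are bounded below by some $\delta > 0$. Its \emph{lower Beurling density} is
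\[
    D^-(\Lambda) := \liminf_{r \to \infty} \inf_{\zeta \in \bbC} \frac{\#(\Lambda \cap B_r(\zeta))}{\pi r^2}.
\]
For an entire function $f$, we set $M_f(r) := \max_{\abs z \leq r} \abs{f(z)}$ and
\[
    \underline\tau(f) := \liminf_{r \to \infty} \frac{\log^+ M_f(r)}{r^2}, \qquad \sigma(f) := \limsup_{r \to \infty} \frac{\log^+ M_f(r)}{r}.
\]
Thus $\sigma(f)$ is the exponential type in the sense of an upper limit.

\section{Main results}

\subsection{Bounding an entire function by its samples}\label{sec:growth}

\begin{theorem}\label{thm:growth}
    Let $\Lambda \subset \bbC$ be uniformly discrete and let $0 < a < \pi D^-(\Lambda)/2$. There is a constant $C$ such that every entire function $f$ with $\underline\tau(f) < a$ satisfies
    \[
        \abs{f(w)} \leq C \sup_{\lambda \in \Lambda} \abs{f(\lambda)} \rme^{-a\abs{\lambda - w}^2}, \qquad w \in \bbC.
    \]
\end{theorem}

\begin{proof}
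    \emph{An inequality on discs of a fixed radius.} Fix $b$ with $a < b < \pi D^-(\Lambda)/2$. There is $t_0 > 0$ such that $n_\zeta(t) := \#(\Lambda \cap B_t(\zeta)) \geq 2bt^2$ for all $t \geq t_0$ and $\zeta \in \bbC$. Fix $R > t_0$ with $b(R^2 - t_0^2) \geq aR^2 + \log 2$, and write $\Lambda_\zeta := \Lambda \cap B_R(\zeta)$. Then
    \[
        \prod_{\lambda \in \Lambda_\zeta} \frac{\abs{\lambda - \zeta}}{R} = \exp\Bigl( -\int_0^R \frac{n_\zeta(t)}{t} \dd t \Bigr) \leq \frac12 \rme^{-aR^2},
    \]
    where the first two expressions are zero if $\zeta \in \Lambda$. Given an entire function $F$, let
    \[
        p(z) := \sum_{\lambda \in \Lambda_\zeta} F(\lambda) \prod_{\mu \in \Lambda_\zeta \setminus \{\lambda\}} \frac{z - \mu}{\lambda - \mu}
    \]
    be its Lagrange polynomial on $\Lambda_\zeta$. The points of $\Lambda$ are at least $\delta$ apart, so $\#\Lambda_\zeta \leq N$ for some $N$ independent of $\zeta$. Hence $\abs p \leq L \max_{\Lambda_\zeta} \abs F$ on $\overline B_R(\zeta)$, where $L := N(1 + 2R/\delta)^N$. Jensen's inequality \eqref{eq:Jensen} for $F - p$ now gives
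    \begin{equation}\label{eq:local}
        \abs{F(\zeta)} \leq \frac12 \rme^{-aR^2} \max_{\overline B_R(\zeta)} \abs F + 2L \max_{\Lambda_\zeta} \abs F .
    \end{equation}

    \emph{The choice of the disc.} We may assume that $f(w) \neq 0$. Put
    \[
        U(z) := \abs{f(z)} \rme^{-a\abs{z - w}^2}.
    \]
    Since $\underline\tau(f) < a$, there is $r > R + \abs w$ with $M_f(r) \rme^{-a(r - R - \abs w)^2} < U(w)$. Then $U < U(w)$ on the annulus $r - R \leq \abs z \leq r$. The maximum of $U$ over $\overline B_r(0)$ is therefore attained at a point $\zeta$ with $\abs\zeta < r - R$. In particular, $U(w) \leq U(\zeta)$, and $U \leq U(\zeta)$ on $\overline B_R(\zeta)$. The entire function
    \[
        F(z) := f(z) \exp\bigl( -a\abs{\zeta - w}^2 - 2a \overline{(\zeta - w)} (z - \zeta) \bigr)
    \]
    has modulus $\abs{F(z)} = U(z) \rme^{a\abs{z - \zeta}^2}$, so \eqref{eq:local} yields
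    \[
        U(\zeta) \leq \frac12 U(\zeta) + 2L\rme^{aR^2} \sup_\Lambda U .
    \]
    Hence $\abs{f(w)} = U(w) \leq U(\zeta) \leq 4L\rme^{aR^2} \sup_\Lambda U$.
\end{proof}

\begin{corollary}\label{cor:growth}
    Let $f$ be entire, let $\Lambda$ be uniformly discrete with $D^-(\Lambda) > 2\underline\tau(f)/\pi$, and let $\kappa \geq 0$. If $\abs{f(z)} \lesssim \rme^{\kappa\abs z}$ on $\Lambda$, then $\abs{f(z)} \lesssim \rme^{\kappa\abs z}$ on $\bbC$.
\end{corollary}

\begin{proof}
    Apply Theorem~\ref{thm:growth} with $\underline\tau(f) < a < \pi D^-(\Lambda)/2$, and note that $\kappa\abs\lambda - a\abs{\lambda - w}^2 \leq \kappa\abs w + \kappa^2/(4a)$.
\end{proof}

\subsection{Main result: Phase retrieval from sets containing two parallel sequences}\label{sec:proof}

\begin{theorem}[Main theorem]\label{thm:main}
    Let $\kappa \in [0,\infty)$, and let $f$ and $g$ be entire functions with $\underline\tau(f) < \infty$ and $\abs{g(z)} \lesssim \rme^{\kappa\abs z}$. Let $\Lambda \subset \bbC$ be uniformly discrete with $D^-(\Lambda) > 2\underline\tau(f)/\pi$. Suppose that there are $z_1, z_2 \in \bbC$, $\theta \in \bbR$ and two strictly increasing sequences $(t_{j,n})_{n \in \bbN}$ of positive numbers satisfying \eqref{eq:Fuchs} such that
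    \[
        z_j + t_{j,n}\rme^{\rmi\theta} \in \Lambda, \qquad j = 1,2, \quad n \in \bbN.
    \]
    Suppose also that $d := \Im(\rme^{-\rmi\theta}(z_2 - z_1))$ satisfies $d \neq 0$ and $2\kappa\abs d < \pi$. Then $f \sim g$ if and only if $\abs f = \abs g$ on $\Lambda$.
\end{theorem}

\begin{proof}
    Let $\abs f = \abs g$ on $\Lambda$; the other implication is trivial. By Corollary~\ref{cor:growth}, $\abs{f(z)} \lesssim \rme^{\kappa\abs z}$. Rigid motions preserve this bound and the one on $g$, so we may take $z_1 = 0$ and $\theta = 0$. Then $d = \Im z_2$. For $j = 1,2$, the entire function
    \[
        F_j(z) := f(z_j + z)\overline{f(z_j + \overline z)} - g(z_j + z)\overline{g(z_j + \overline z)}
    \]
    satisfies $\abs{F_j(z)} \lesssim \rme^{2\kappa\abs z}$ and vanishes at every $t_{j,n}$. Theorem~\ref{thm:Fuchs} gives $F_1 = F_2 = 0$.

    In particular, if one of $f$ and $g$ is zero, then so is the other. Otherwise, consider the meromorphic function $h := f/g$. The identities $F_1(z) = 0$ and $F_2(z - \overline{z_2}) = 0$ say that
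    \[
        h(z)\overline{h(\overline z)} = 1 = h(z + 2\rmi d)\overline{h(\overline z)},
    \]
    so $h$ has period $2\rmi d$. Choose $x \in \bbR$ with $g(x) \neq 0$ and put $c := h(x)$. Then $\abs c = 1$, and $f - cg = (h - c)g$ vanishes on $x + 2\rmi d\bbZ$. Thus $G(z) := (f - cg)(x + 2\rmi dz)$ vanishes on $\bbN$ and satisfies $\abs{G(z)} \lesssim \rme^{2\kappa\abs d\abs z}$. Since $2\kappa\abs d < \pi$, Carlson's theorem gives $G = 0$, that is, $f = cg$.
\end{proof}

\begin{corollary}\label{cor:lattice}
    In Theorem~\ref{thm:main}, the bound on $g$ may be weakened to $\sigma(g) \leq \kappa$ if both sequences satisfy \eqref{eq:Fuchs} with some $\kappa' > \kappa$ in place of $\kappa$. In particular, the conclusion holds if $\sigma(g) \leq \kappa$ and $\Lambda = z_0 + \omega_1\bbZ + \omega_2\bbZ$ is a shifted lattice whose covolume $V := \abs{\Im(\omega_1\overline{\omega_2})} > 0$ satisfies
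    \[
        2\underline\tau(f) V < \pi, \qquad 2\kappa\abs{\omega_2} < \pi, \qquad 2\kappa V/\abs{\omega_2} < \pi .
    \]
\end{corollary}

\begin{proof}
    Decreasing $\kappa'$ preserves \eqref{eq:Fuchs}, so we may assume that $2\kappa'\abs d < \pi$. Since $\abs{g(z)} \lesssim \rme^{\kappa'\abs z}$, Theorem~\ref{thm:main} applies with $\kappa'$. The lattice has density $1/V$ and contains the sequences $z_0 + \omega_2\bbN$ and $z_0 + \omega_1 + \omega_2\bbN$. For these, $\abs d = V/\abs{\omega_2}$ and $t_{j,n} = n\abs{\omega_2}$, so \eqref{eq:Fuchs} holds with every $\kappa' < \pi/(2\abs{\omega_2})$.
\end{proof}

The proof of the main theorem is now complete. The last two subsections prove items~2 and~3 of Remark~\ref{rem:type}.

\subsection{The case of type zero and an application to Gabor phase retrieval}

The following result is proved for polynomials $g$ in \cite[Proposition~1]{W}. Once the growth of $f$ is known, it reduces to the fact that a net in $\bbR^2$ is a uniqueness set for entire functions of two variables of small exponential type. Results of this kind go back to Logvinenko \cite{Logvinenko}; see also \cite{LF}. We include a direct argument, which reduces the problem to a line in the spirit of Olevskii and Ulanovskii \cite{OU}.

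\begin{proposition}\label{prop:zero}
    Let $f$ and $g$ be entire with $\sigma(g) = 0$, and let $\Lambda$ be uniformly discrete with $D^-(\Lambda) > 2\underline\tau(f)/\pi$. If $\abs f = \abs g$ on $\Lambda$, then $f \sim g$.
\end{proposition}

\begin{proof}
    Since $D^-(\Lambda) > 0$, there is $\rho > 0$ such that every disc $B_\rho(\zeta)$ meets $\Lambda$. Put $\eta := 1/(20\rho)$. By Corollary~\ref{cor:growth}, both $\abs{f(z)}$ and $\abs{g(z)}$ are at most $A\rme^{\eta\abs z}$ for some $A$. By the open mapping theorem, it suffices to show that $P := \abs f^2 - \abs g^2$ vanishes identically. Suppose that it does not. After a translation, which changes only $A$, we have $P(0) \neq 0$. Fix $T \geq 2\rho$ with $2A^2 \leq \abs{P(0)}\rme^{\eta T}$.

    The function $\abs{P(z)}\rme^{-\eta\abs z^2/T}$ attains its maximum $m \geq \abs{P(0)}$ at some point $\zeta$. Choose $\lambda \in \Lambda \cap B_\rho(\zeta)$. Write $\lambda = u + s_0v$ and $\zeta = u + s_1v$, where $s_0, s_1 \in \bbR$, $\abs v = 1$ and $\Re(u\overline v) = 0$. The entire function
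    \[
        q(s) := \Bigl( f(u + sv)\overline{f(u + \overline s v)} - g(u + sv)\overline{g(u + \overline s v)} \Bigr) \rme^{-\eta(\abs u^2 + s^2)/T}
    \]
    satisfies $q(s_0) = 0$, $\abs{q(s_1)} = m$, and $\abs q \leq m$ on $\bbR$. For $\abs y \leq T$, the inequality $2t - t^2/T \leq T$ gives
    \begin{align*}
        \abs{q(x + \rmi y)} &\leq 2A^2 \exp\Bigl( \eta \Bigl( 2\abs u - \frac{\abs u^2}{T} + 2\abs x - \frac{x^2}{T} + 2\abs y + \frac{y^2}{T} \Bigr) \Bigr) \\
        &\leq 2A^2\rme^{5\eta T} \leq m\rme^{6\eta T}.
    \end{align*}
    By the three lines theorem, $\abs{q(x + \rmi y)} \leq m\rme^{6\eta\abs y}$ for $\abs y \leq T$. Hence $\abs q \leq m\rme^{3/5}$ on $B_{2\rho}(s_0)$. Since $\abs{s_1 - s_0} < \rho$, the Schwarz lemma gives $m = \abs{q(s_1)} \leq \frac12\rme^{3/5}m < m$, a contradiction.
\end{proof}

\begin{corollary}
    Let $\Lambda \subset \bbR^2$ be uniformly discrete with $D^-(\Lambda) > 1$, and let $\phi, \psi \in L^2(\bbR)$ with $\sigma(\calB\psi) = 0$. If $\abs{\calG\phi} = \abs{\calG\psi}$ on $\Lambda$, then $\phi \sim \psi$.
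\end{corollary}

\begin{proof}
    By \eqref{eq:Bargmann}, we have $\underline\tau(\calB\phi) \leq \pi/2$, and $\abs{\calB\phi} = \abs{\calB\psi}$ on the mirror image of $\Lambda$. Apply Proposition~\ref{prop:zero}.
\end{proof}

The finite linear combinations of Hermite functions have polynomial Bargmann transforms and are dense in $L^2(\bbR)$. We thus recover the dense set of determined signals found in \cite[Corollary~3]{W}.

\subsection{On a counterexample and the necessity of the exact growth bound}

Our example is obtained by inserting a factor of type zero into the counterexamples of \cite{AW}. It uses the familiar observation that $\abs{1 + \rmi Q} = \abs{1 - \rmi Q}$ wherever $Q$ is real (cf.~\cite[Lemma~3.8]{CLS}).

\begin{proposition}\label{prop:counter}
    For every $\kappa > 0$, Theorem~\ref{thm:main} becomes false if the hypothesis $\abs{g(z)} \lesssim \rme^{\kappa\abs z}$ is replaced by $\sigma(g) = \kappa$.
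\end{proposition}

\begin{proof}
    After a dilation, we may take $\kappa = \pi/2$. Let $\mu_n := 2n\log n$ for $n \geq 2$, and set
    \[
        S(z) := \prod_{n \geq 2} \Bigl( 1 - \frac{z^2}{\mu_n^2} \Bigr), \qquad Q(z) := \rme^{\rmi\pi z} S(z).
    \]
    For each $K > 0$, we have $\mu_n \geq Kn$ for all but finitely many $n$. Comparison with the product for $\sinh(\pi\abs z/K)$ therefore shows that $\sigma(S) = 0$. Define
    \[
        f(z) := \rme^{-\rmi\pi z/2}(1 + \rmi Q(z)), \qquad g(z) := \rme^{-\rmi\pi z/2}(1 - \rmi Q(z)).
    \]
    Then $\sigma(f)$ and $\sigma(g)$ are at most $\pi/2$, and equality holds because $Q(\rmi y) \to 0$ as $y \to +\infty$. In particular, $\underline\tau(f) = 0$. Since $Q$ is not constant, $f \not\sim g$. On the other hand, $\abs f = \abs g$ on
    \[
        \Lambda := \bigl\{ x + \rmi y \bigm| x \in \bbR,\ y \in \tfrac12\bbZ,\ \abs y \geq 2,\ Q(x + \rmi y) \in \bbR \bigr\}.
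    \]
    It remains to check the hypotheses on $\Lambda$.

    For $\abs y \geq 2$, let $\varphi_y(x)$ be a continuous argument of $Q(x + \rmi y)$. Then
    \begin{equation}\label{eq:phase}
        \varphi_y'(x) = \Im\frac{Q'(x + \rmi y)}{Q(x + \rmi y)} = \pi + \sum_{\mu = \pm\mu_n} \frac{-y}{(x - \mu)^2 + y^2}.
    \end{equation}
    The points $\pm\mu_n$ are more than $2$ apart, so the modulus of the sum is at most
    \[
        2\sum_{k \geq 0} \frac{\abs y}{4k^2 + y^2} \leq \frac{2}{\abs y} + \frac{\pi}{2} < 3.
    \]
    On each of the horizontal lines in the definition of $\Lambda$, the points of $\Lambda$ are given by $\varphi_y(x) \in \pi\bbZ$. Consecutive ones are thus at a distance between $\pi/(\pi + 3)$ and $\pi/(\pi - 3)$. Hence $\Lambda$ is uniformly discrete and $D^-(\Lambda) > 0 = 2\underline\tau(f)/\pi$.

    Now take $\theta = 0$, $z_1 = -2\rmi$ and $z_2 = -5\rmi/2$, so that $2\kappa\abs d = \pi/2 < \pi$. Fix $y \in \{-2, -5/2\}$ and let $t_1 < t_2 < \dots$ be the positive solutions of $\varphi_y(t) \in \pi\bbZ$. Let $N(x)$ and $\nu(x)$ count the points $t_n$ and $\mu_n$, respectively, in $(0,x]$. All terms of the sum in \eqref{eq:phase} are now positive. If $\mu_n \leq x$, the integral over $[0,x]$ of the term with $\mu = \mu_n$ is at least $\arctan(\mu_n/\abs y)$, which exceeds $\pi/4$ because $\mu_2 > 5/2$. Therefore
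    \[
        N(x) \geq \frac{\varphi_y(x) - \varphi_y(0)}{\pi} - 1 \geq x + \frac{\nu(x)}{4} - 1,
    \]
    and so, for $r > 1$,
    \[
        \sum_{t_n < r} \frac{1}{t_n} \geq \int_1^r \frac{N(x)}{x^2} \dd x \geq \log r - 1 + \frac14 \int_1^r \frac{\nu(x)}{x^2} \dd x .
    \]
    As $r \to \infty$, the last integral tends to $\sum_n 1/\mu_n = \infty$. Thus both sequences satisfy \eqref{eq:Fuchs} with $2\kappa/\pi = 1$.
\end{proof}

\begin{remark}
    One may instead keep all $g \neq 0$ with $\sigma(g) \leq \kappa$ and correct the condition on the rays. It suffices to replace $(2\kappa/\pi)\log r$ in \eqref{eq:Fuchs} by
    \[
        I(r) := \frac{2}{\pi}\int_1^r \frac{\log^+ M_g(y)}{y^2} \dd y .
    \]
    Indeed, $\log M_g(r)$ is non-decreasing, convex in $\log r$ and $O(r)$, so it is Lipschitz on $[1,\infty)$. Theorem~\ref{thm:growth} then gives $M_f(r) \lesssim M_g(r)$ for $r \geq 1$, as in Corollary~\ref{cor:growth}, and hence $\abs{F_j(z)} \lesssim M_g(\abs z)^2$ for $\abs z \geq 1$. If $F_j \neq 0$, the right-hand side of the formula in Remark~\ref{rem:Carleman} is at most $I(r) + O(1)$, contrary to the corrected condition. So $F_1 = F_2 = 0$, and the proof of Theorem~\ref{thm:main} ends as before, with a slightly larger $\kappa$.
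\end{remark}

\end{document}
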